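\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,float,tikz}
\usetikzlibrary{arrows.meta}

\newcommand{\doo}{\textrm{do}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\Pa}{\textrm{Pa}}
\newcommand{\An}{\textrm{An}}
\newcommand{\De}{\textrm{De}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A Dichotomy for Surrogate Outcome Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the surrogate outcome problem of Tikka and Karvanen \cite{tk}, a causal effect is to be identified from the observational distribution and from experiments that report the distribution of some outcomes given their ancestors. Only sufficient conditions have been known. We show that no complete algorithm exists: the problem is undecidable, even for a single intervention--outcome pair with a single outcome variable. We also determine which patterns of confounding at the outcomes are responsible. If the variables that precede a surrogate outcome and are confounded with it are also confounded with one another, then a graphical criterion decides identifiability and do-calculus is complete. As soon as two of them may be unconfounded, the problem is $\Pi^0_1$-complete.
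\end{abstract}

\begin{keyword}
Causality \sep Completeness \sep do-calculus \sep Identifiability \sep Surrogate outcome \sep Undecidability.
\end{keyword}

\maketitle

\section{Introduction} \label{sect:intro}

A causal effect is \emph{identifiable} if the causal graph and the available distributions determine it. For observational data this can be decided by an algorithm, and every identifiable effect can be derived with do-calculus \cite{pearl,sp,hv}. Complete algorithms have also been given for surrogate experiments \cite{zid}, for transportability \cite{mz}, for arbitrary experiments that record all variables \cite{gid,gid2}, and for experiments that report the joint distribution of an ancestral set \cite{ls}.

Tikka and Karvanen \cite{tk} introduced \emph{surrogate outcome identifiability}, where the observational distribution is known and each experiment reports the conditional distribution of its outcomes given their ancestors. They transformed such queries into transportability queries and obtained the algorithm TRSO, which is sound but not complete. Later methods accept more general inputs and also give sufficient conditions \cite{dosearch,lb}. Kivva, Novik and Kiyavash \cite{knk} recently showed that do-calculus is incomplete when the inputs are arbitrary marginal distributions. In their example the joint observational distribution is unavailable and the marginals omit ancestors. Neither happens with surrogate outcomes, so a complete algorithm for this problem could still be expected.

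A small example shows what such an algorithm would have to do. In the graph of Fig.~\ref{fig:intro} we want $P(y \cond \doo(c,x))$. One experiment manipulates $\{C,Z_1\}$, another manipulates $\{C,Z_2\}$, and both have the outcome $Y$. They provide
\begin{gather*}
r_{12} = P(y \cond \doo(c),z_1,z_2,x), \\
r_1 = P(y \cond \doo(c,z_2),z_1,x), \qquad r_2 = P(y \cond \doo(c,z_1),z_2,x).
\end{gather*}
The distributions $p_l = P(z_l \cond \doo(c))$ are not available. The graph implies that $r_1 = \sum_{z_2} r_{12}p_2$, that $r_2 = \sum_{z_1} r_{12}p_1$, and that the effect equals $\sum r_{12}p_1p_2$. If a second model has the same $r_{12},r_1,r_2$ but distributions $p'_1,p'_2$, then
\begin{equation} \label{eq:exchange}
\sum r_{12}p_1p_2 = \sum r_1p_1 = \sum r_{12}p_1p_2' = \sum r_2p_2' = \sum r_{12}p_1'p_2'.
\end{equation}
The effect is therefore identifiable. As in the argument of \cite{knk}, the proof passes through an expression that mixes the two models. The middle term needs the absence of the edge $Z_1 \leftrightarrow Z_2$, and we show in Section~\ref{sect:main} that adding this edge destroys identifiability.

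\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=1.5,>=Latex,semithick]
\node (C) at (0,0) {$C$};
\node (A) at (1.2,0.95) {$Z_1$};
\node (B) at (1.2,-0.95) {$Z_2$};
\node (X) at (2,0.1) {$X$};
\node (Y) at (3.5,0) {$Y$};
\draw[->] (C)--(A); \draw[->] (C)--(B); \draw[->] (A)--(X);
\draw[->] (B)--(X); \draw[->] (X)--(Y);
\draw[->] (C) to[bend right=16] (Y);
\draw[<->,dashed] (C) to[bend left=40] (A);
\draw[<->,dashed] (C) to[bend right=40] (B);
\draw[<->,dashed] (A) to[bend left=30] (Y);
\draw[<->,dashed] (B) to[bend right=30] (Y);
\draw[<->,dashed] (C) to[bend left=24] (Y);
\end{tikzpicture}
\caption{A graph where $P(y \cond \doo(c,x))$ is identified by mixing two models.}
\label{fig:intro}
\end{figure}

In this paper we show that one missing edge of this kind separates a problem solved by do-calculus from a problem solved by no algorithm. When no such edge is missing at a surrogate outcome, we give a necessary and sufficient criterion. It covers every surrogate outcome query worked out in \cite{tk}, including the one on which TRSO fails. In general, chains of equalities like \eqref{eq:exchange} can simulate any computation. Undecidability is known for conditional independence implication \cite{li,ky}. We do not use those results, and our counterexamples have strictly positive distributions.

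\section{Notation and definitions} \label{sect:defi}

All graphs are semi-Markovian. A model that induces a graph $G$ with vertex set $V$ has an independent unobserved variable for each vertex and each bidirected edge. Each vertex is a function of its parents and of the unobserved variables incident to it. State spaces are finite, their sizes are not prescribed, and we assume $P(v) > 0$.

The sets $\Pa(A)$, $\An(A)$ and $\De(A)$ contain $A$ together with its parents, ancestors and descendants. We write $G[A]$ for an induced subgraph and $G[\overline{Z}]$ for $G$ without the edges into $Z$. The ends of a bidirected edge are \emph{spouses}. A set $A$ is \emph{connected} if the bidirected edges of $G[A]$ connect it, and its maximal connected subsets are its \emph{c-components}. A \emph{sink} of $A$ is a member of $A$ with no child in $A$. Each graph comes with a topological order, and $A_{\leq u}$ and $A_{<u}$ denote initial segments of $A$. Generic vertices are written in lower case, and in an arithmetic expression a vertex stands for its value. A \emph{sign} is a variable with values $\pm1$.

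\begin{definition}[Surrogate outcome identifiability \cite{tk}] \label{def:so}
A \emph{query} $(X,Y,G,\mathcal{S})$ consists of a graph, disjoint sets $X,Y \subset V$, and a collection $\mathcal{S}$ of intervention--outcome pairs $(Z,W)$. Each pair satisfies $W \subseteq \De(Z)\setminus Z$, $Z \subseteq \An(W) \setminus W$, $\De(W) \cap Z = \emptyset$, and $\An(w) \setminus W = \An(W) \setminus W$ for all $w \in W$. The members of the sets $W$ are the \emph{surrogate outcomes}. The information set $\mathcal{I}$ contains $P(v)$ and, for each pair and each $Z' \subseteq Z$, the distribution
\[
P(w \cond \doo(z'), a), \quad \text{where } A = \An(W)_{G[\overline{Z'}]} \setminus (W \cup Z').
\]
The query is \emph{identifiable} if any two models that induce $G$ and agree on $\mathcal{I}$ also agree on $P(y \cond \doo(x))$.
\end{definition}

The \emph{c-factor} of $A \subseteq V$ is $Q[A] = P(a \cond \doo(v \setminus a))$. Let $q[A]$ be $Q[A]$ multiplied by the number of values of $A$, and let $\avg_u$ be the uniform average over the values of $u$. These functions have the following properties \cite{tp}.
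\begin{itemize}
\item[(Q1)] $q[A]$ is a positive function of $\Pa(A)$, and $q[\emptyset] = 1$.
\item[(Q2)] $q[A]$ is the product of $q[T]$ over the c-components $T$ of $A$.
\item[(Q3)] $\avg_u q[A] = q[A \setminus u]$ for every sink $u$ of $A$.
\end{itemize}
We call any family with these properties a \emph{factor system}. The \emph{uniform} system has $q[A] = 1$ for all $A$. The \emph{product} of two systems is formed by giving each vertex one coordinate from each system and multiplying the factors. It is again a factor system.

The first lemma lets us construct counterexamples without referring to unobserved variables. Perturbation around the uniform distribution was used by Evans \cite{evans} to find the dimension of observational models. We need a version for all interventions at once, which is proved in Appendix A.

\begin{lemma} \label{lem:real}
Fix a graph and state spaces with at least two values each. Every factor system that is sufficiently close to the uniform system is the system of c-factors of a model that induces the graph.
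\end{lemma}

The second lemma adds outcomes to a factor system. For a connected set $W$ disjoint from $A$, let $A^W$ be the part of $A$ that lies in the same c-component of $A \cup W$ as $W$.

\begin{lemma} \label{lem:adjoin}
Let $W$ be a connected set of signs without children, let $\chi_W$ be their product, and let $q$ be a factor system on $G[V \setminus W]$. Suppose that real functions $k[A]$, $A \subseteq V \setminus W$, satisfy
\begin{itemize}
\item[\rm(R1)] $k[A] = k[A^W]$, and $k[A]$ is a function of $\Pa(A \cup W) \setminus W$;
\item[\rm(R2)] $\avg_u (q[A]k[A]) = q[A \setminus u]\,k[A \setminus u]$ whenever $u \in A$ is a sink of $A \cup W$.
\end{itemize}
Then for all small $\eta$ a factor system on $G$ is given by
\[
q[A \cup W] = q[A](1 + \eta \chi_W k[A]), \qquad q[A \cup W'] = q[A] \quad \text{for } W' \subsetneq W.
\]
Given {\rm(R1)}, condition {\rm(R2)} for $A$ follows from {\rm(R2)} for $A^W$.
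\end{lemma}
\begin{proof}
Condition (R1) gives (Q1) and (Q2). Property (Q3) follows from $\avg_u \chi_W = 0$ for $u \in W$, and otherwise from (R2) and (Q3) for the given system. For the last claim, write $q[A]k[A]$ as the product of $q[A^W]k[A^W]$ and $q[A \setminus A^W]$. A sink of $A \cup W$ occurs only in the factor whose set contains it.
\end{proof}

\section{Identifying surrogate outcome queries using kernels} \label{sect:main}

For $u \in A$, let $A\langle u \rangle$ be the c-component of $A_{\leq u}$ that contains $u$. The \emph{kernel} of a connected set $T$ with last vertex $w$ is $K_T = Q[T]/Q[T \setminus w]$. By (Q2) and (Q3), the chain rule for $Q[A]$ reads
\begin{equation} \label{eq:chain}
Q[A] = \prod_{u \in A} K_{A\langle u \rangle}.
\end{equation}
We collect the sets whose kernels can be obtained from the data by elementary steps.

\begin{definition}[Closure] \label{def:closure}
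Let $\K_0$ consist of the sets $V\langle u\rangle$ for $u \in V$, and the sets $(A \cup W)\langle w \rangle$ for $w \in W$, where $A$ and $W$ are as in Definition~\ref{def:so}. The \emph{closure} $\K$ is the smallest family that contains $\K_0$ and obeys the following rule. If $T \in \K$ has last vertex $w$, if $s \neq w$ is a sink of $T$, and if $T\langle t \rangle \in \K$ for all $t \in T$ with $t \geq s$, then $(T \setminus s)\langle w \rangle \in \K$.
\end{definition}

The closure is computed by applying the rule until nothing changes. Whether it captures all of the information depends on the confounding at the outcomes.

\begin{definition}[Confounding pattern]
The \emph{confounding pattern} of a vertex $w$ is the undirected graph formed by the spouses of $w$ that precede $w$ and the bidirected edges among them. A query is \emph{simplicial} if the confounding pattern of every surrogate outcome is a complete graph.
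\end{definition}

In particular, a query is simplicial if each surrogate outcome has at most one earlier spouse. The rest of the graph and the number of experiments are unrestricted.

\begin{theorem} \label{thm:complete}
Let $(X,Y,G,\mathcal{S})$ be a simplicial query and let $Y^* = \An(Y)_{G[V \setminus X]}$. The query is identifiable if and only if $Y^*\langle u \rangle \in \K$ for every $u \in Y^*$. In that case the effect can be derived from $\mathcal{I}$ with do-calculus, and
\begin{equation} \label{eq:formula}
P(y \cond \doo(x)) = \sum_{Y^* \setminus Y} \prod_{u \in Y^*} K_{Y^*\langle u \rangle}.
\end{equation}
\end{theorem}

We return to Fig.~\ref{fig:intro}, where $Y^* = \{Y\}$, and add the edge $Z_1 \leftrightarrow Z_2$. The query is now simplicial. The rule never removes $C$, because $C$ is a parent of each of its spouses. Every member of $\K$ with last vertex $Z_l$ therefore contains $C$. Hence the rule does not apply to $\{Z_1,Y\}$, $\{Z_2,Y\}$ or $\{Z_1,Z_2,Y\}$. It follows that $\{Y\} \notin \K$ and the effect is not identifiable. Without the edge we still have $\{Y\} \notin \K$, although the effect is identifiable by \eqref{eq:exchange}. The next theorem shows that no additional rules can close this gap. Turing machines are run on the empty input, and they accept, reject or run forever.

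\begin{theorem} \label{thm:machine}
From a Turing machine $\mathcal{M}$ one can compute a query with single vertices $X$ and $Y$ and a single pair $\mathcal{S} = \{(Z,W)\}$ that is identifiable if $\mathcal{M}$ accepts and is not identifiable if $\mathcal{M}$ rejects. Either one of the following can be required in addition.
\begin{itemize}
\item[\rm(i)] $W$ is a single vertex.
\item[\rm(ii)] The confounding pattern of each vertex of $W$ has at most two vertices and no edge.
\end{itemize}
\end{theorem}

The two theorems combine into our main result. A decision problem is $\Pi^0_1$-complete if it is many-one equivalent to the complement of the halting problem.

\begin{theorem}[Dichotomy] \label{thm:dichotomy}
Let $\mathcal{C}$ be a class of undirected graphs that is closed under isomorphism and induced subgraphs. Consider the queries in which the confounding pattern of every surrogate outcome belongs to $\mathcal{C}$. If all graphs in $\mathcal{C}$ are complete, then identifiability is decidable and do-calculus is complete for these queries. Otherwise identifiability is $\Pi^0_1$-complete on a decidable subclass of them that has one intervention--outcome pair per query. It is also $\Pi^0_1$-complete for the queries with one pair and one surrogate outcome.
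\end{theorem}

Theorem~\ref{thm:complete} is proved in the next section, and the other two in Section~\ref{sect:undec}.

\section{Completeness for simplicial queries} \label{sect:complete}

We begin with soundness, which holds for all queries.

\begin{lemma} \label{lem:sound}
The members of $\mathcal{I}$ are products of kernels of sets in $\K_0$. Conversely, $K_T$ can be derived from $\mathcal{I}$ with do-calculus for every $T \in \K$.
\end{lemma}
\begin{proof}
We have $P(v) = Q[V]$ and $P(w \cond \doo(z'),a) = Q[A \cup W]/Q[A]$. Every vertex of $A$ is an ancestor in $G$ of every vertex of $W$, so $A$ precedes $W$. By \eqref{eq:chain}, the kernels of the sets in $\K_0$ are exactly the chain rule factors of these distributions.

In the situation of the rule, let $\Pi$ be the product of $K_{T\langle t\rangle}$ over $t \geq s$. Then $\Pi = Q[T]/Q[T_{<s}]$, and the denominator depends on neither $s$ nor $w$. Thus $K_{(T \setminus s)\langle w\rangle} = \sum_s \Pi / \sum_{s,w} \Pi$. We have used only probability calculus and the c-factor identities, which are derivable with do-calculus \cite{hv}.
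\end{proof}

Call a set $A$ \emph{solved} if $A\langle t \rangle \in \K$ for all $t \in A$. Simpliciality enters only through the following lemma.

\begin{lemma} \label{lem:segment}
Let the query be simplicial and suppose that $T \in \K$ is not solved. If $u$ is the last vertex of $T$ with $T\langle u\rangle \notin \K$, then $T\langle u \rangle = T_{\leq u}$.
\end{lemma}
\begin{proof}
If $A$ is solved, then so is each $A\langle t\rangle$, since $(A\langle t\rangle)\langle t'\rangle = A\langle t'\rangle$ for $t' \in A\langle t\rangle$. So is $A \setminus s$ for a sink $s$, because $(A \setminus s)\langle t\rangle$ either equals $A\langle t\rangle$ or is obtained from it by the rule. The set $V$ is solved and the rule preserves the last vertex. Hence every member of $\K$ whose last vertex is not a surrogate outcome is solved.

Suppose that $t \in T$, $t > u$ and $T_{\leq t}$ is connected, as is true for the last vertex of $T$. Then $T_{\leq t} = T\langle t\rangle$ belongs to $\K$ and is not solved, so $t$ is a surrogate outcome. Its spouses in $T_{<t}$ are spouses of one another, and therefore $T_{<t}$ is connected. By descending induction, $T_{\leq u}$ is connected.
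\end{proof}

\begin{lemma} \label{lem:pair}
Let the query be simplicial and let $T \notin \K$ be a connected set with last vertex $w$. On suitable fixed state spaces there are pairs of factor systems $q^1,q^2$, arbitrarily close to uniform, with the following properties.
\begin{itemize}
\item[\rm(a)] The two systems have the same kernel on every member of $\K$.
\item[\rm(b)] If $A_{\leq w} = T$, then $q^i[A] = (1 + \eps_i \chi)r^i$. Here $\eps_2 = -\eps_1 \neq 0$, the function $\chi$ is a product of one sign coordinate of each vertex of $T$, and $r^i$ depends neither on these coordinates nor on the vertices after $w$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $w$. We construct systems $q^i$ on $G[V_{<w}]$ and functions $k^i$ for Lemma~\ref{lem:adjoin}, applied in $G[V_{\leq w}]$ with $W = \{w\}$. At the start each vertex before $w$ is a sign, called its \emph{initial sign}, and both systems are uniform. During the construction we multiply them by pairs that satisfy (a). Functions that are already defined ignore the new coordinates, so they continue to satisfy (R1) and (R2).

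By (R1) it suffices to define $k^i[A]$ when $T' = A \cup w$ is connected. We treat these sets in order of size and ensure that $k^1[A] = k^2[A]$ whenever $T' \in \K$. Let $\Sigma$ be the set of sinks of $T'$ other than $w$. First define $k^i[A]$ by
\[
q^i[A]\,k^i[A] = \sum_{\emptyset \neq F \subseteq \Sigma} (-1)^{|F|+1} q^i[A \setminus F]\,k^i[A \setminus F].
\]
After averaging over $s \in \Sigma$, the terms for $F$ and $F \cup s$ cancel for each nonempty $F$ that omits $s$. Only the term for $\{s\}$ remains, so (R2) holds.

If $T' = T$, add to $k^i[A]$ the product of the initial signs of $A$, multiplied by $(-1)^i$. This preserves (R2), because $q^i$ does not depend on the initial signs.

If $T' \in \K$, we must remove the difference $\delta = k^2[A] - k^1[A]$. Call $s \in \Sigma$ \emph{late} if $T'\langle t\rangle \in \K$ for all $t \geq s$ in $T'$. For a late $s$ the rule gives $(T' \setminus s)\langle w\rangle \in \K$, so $k^1[A \setminus s] = k^2[A \setminus s]$. The ratio $q^i[A]/q^i[A \setminus s]$ is determined by the kernels of $T'\langle t\rangle$ for $s \leq t < w$, so it does not depend on $i$. Now (R2) gives
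\begin{equation} \label{eq:late}
\avg_s (q^i[A]\,\delta) = 0 \quad \text{for } i = 1,2 \text{ and every late } s.
\end{equation}
If $T'$ is solved, all of $\Sigma$ is late, and we may replace $k^2[A]$ by $k^1[A]$.

Otherwise take $u < w$ from Lemma~\ref{lem:segment}, so that $A_{\leq u}$ is connected and not in $\K$. Multiply the current systems by a pair that the induction hypothesis provides for $A_{\leq u}$. With $\chi'$ and $\eps'_i$ from (b) for that pair, add
\[
\frac{\chi' - \eps'_i}{\eps'_2 - \eps'_1}\,\delta
\]
to $k^i[A]$. The two functions are now equal. A sink $s > u$ is late and occurs neither in $\chi'$ nor in the new factor of $q^i[A]$, so \eqref{eq:late} preserves (R2) at $s$. A sink $s \leq u$ has a coordinate in $\chi'$. The average of $(1 + \eps'_i\chi')(\chi' - \eps'_i)$ over this coordinate is zero, so (R2) is preserved at $s$ as well.

Finally apply Lemma~\ref{lem:adjoin} with $\eta \neq 0$, and add the vertices after $w$ as signs by setting $q^i[A] = q^i[A_{\leq w}]$. Property (a) holds by construction. All functions defined before the step $T' = T$ vanish, so (b) holds with $\eps_i = (-1)^i\eta$ and $r^i = q^i[T \setminus w]$. The state spaces depend only on the query and on $T$. The systems are as close to uniform as we wish if we first choose the auxiliary pairs close to uniform and then choose $\eta$ small.
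\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We have $P(y \cond \doo(x)) = \sum_{Y^* \setminus Y} Q[Y^*]$, so sufficiency and \eqref{eq:formula} follow from \eqref{eq:chain} and Lemma~\ref{lem:sound}.

Suppose that $T = Y^*\langle w\rangle \notin \K$. Lemmas~\ref{lem:pair}, \ref{lem:real} and \ref{lem:sound} give two models that agree on $\mathcal{I}$ and differ in $Q[T]$. They differ in $Q[Y^*]$, since $Q[T]$ is a product of chain rule factors of $Q[Y^*]$.

Give each vertex of $Y^*$ a new coordinate. With probability $1 - \gamma$ it records the full values, new coordinates included, of the parents of that vertex in $Y^*$. With probability $\gamma$ it is uniform. Each kernel is multiplied by the same factor in both models, so for $\gamma > 0$ the models are positive and agree on $\mathcal{I}$. For $\gamma = 0$ the value of $Y$ determines the original values of all of $Y^*$, so $P(y \cond \doo(x))$ differs between the models. By continuity it also differs for small $\gamma > 0$.
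\end{proof}

\section{Undecidability for general queries} \label{sect:undec}

We first express a computation as linear equations between conditional expectations. We then construct a query such that any two models that agree on $\mathcal{I}$ produce a solution of these equations.

\begin{definition}[Stack graph]
A \emph{stack graph} has three disjoint finite alphabets with bottom symbols $\bot_1,\bot_2,\bot_3$, a finite set of states, and a set of moves. Each symbol has a \emph{level} modulo $3$, and each state has a \emph{top symbol} from each alphabet. A \emph{move} is a pair of states $(\sigma,\sigma')$ whose top symbols differ only on one stack $h$, where they are $a$ and $b$. We require that $b \neq \bot_h$ and that the level of $b$ exceeds that of $a$ by one.

A \emph{configuration} $(\sigma,\pi_1,\pi_2,\pi_3)$ consists of a state and three words that begin with the bottom symbols and end with the top symbols of $\sigma$. The move above joins it by an undirected edge to the configuration with state $\sigma'$ in which $b$ is appended to $\pi_h$. Some states are \emph{accepting}. There is an initial configuration $(\sigma_0,\bot_1,\bot_2,\bot_3)$, and $\Omega$ denotes its connected component.
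\end{definition}

\begin{lemma} \label{lem:stack}
From $\mathcal{M}$ one can compute a stack graph with the following properties. If $\mathcal{M}$ accepts, an accepting state occurs in $\Omega$. If $\mathcal{M}$ rejects, $\Omega$ is finite and no accepting state occurs in it.
\end{lemma}
\begin{proof}
Store the two halves of the tape on two stacks. This gives a deterministic program in which each instruction changes the control state and pushes or pops one specified symbol other than a bottom symbol. Following Bennett \cite{bennett}, record the history on the third stack. Each instruction leads to a control state of its own, from which the only step pushes the name of the instruction and enters the intended control state. Mark each symbol with its height modulo $3$, and include the three top symbols in the state.

Each step is now a move, traversed forwards or backwards. A configuration has at most one successor. It has at most one predecessor, because the last instruction can be read from the control state or from the third stack. The initial configuration has no predecessor. Hence $\Omega$ consists exactly of the configurations of the run.
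\end{proof}

We now regard each symbol as a random variable. Let $M$ consist of these variables and one more variable $S$. A positive distribution on $M$ is \emph{admissible} if it makes the three alphabets mutually independent. The \emph{scope} $M_\sigma$ of a state is the set of its top symbols. Add a state $\sigma_S$ with scope $\{S\}$, and states $o_1,\sigma_\infty,o_2$ with empty scope. The \emph{side} $i(\sigma)$ is $1$ for $o_1$ and $2$ for every other state.

Given admissible distributions $p^1,p^2$ with expectations $\E^1,\E^2$, consider the following equations for real functions $\phi_\sigma$ of $M_\sigma$:
\begin{equation} \label{eq:system}
\phi_\sigma = \E^{i(\sigma)}[\phi_{\sigma'} \cond M_\sigma].
\end{equation}
Here $(\sigma,\sigma')$ ranges over the moves, the pairs $(o_1,\sigma_S)$, $(\sigma_S,\sigma_0)$ and $(\sigma_\infty,o_2)$, and the pairs $(\sigma,\sigma_\infty)$ with $\sigma$ accepting. From now on $\eps_i = (-1)^i\eps$ for a small $\eps > 0$.

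\begin{lemma} \label{lem:system}
{\rm(i)} If $\mathcal{M}$ accepts, then $\phi_{o_1} = \phi_{o_2}$ for all admissible $p^1,p^2$ and all solutions of \eqref{eq:system}.

{\rm(ii)} If $\mathcal{M}$ rejects, then on suitable fixed state spaces there are admissible $p^1,p^2$, arbitrarily close to uniform and with the same marginal on $M \setminus S$, for which \eqref{eq:system} has solutions with any prescribed values of $\phi_{o_1}$ and $\phi_{o_2}$. This remains true when $p^1$ and $p^2$ are exchanged.
\end{lemma}
\begin{proof}
(i) For a word $\pi = a_0 \cdots a_m$, let the operator $L_\pi$ map functions of $a_m$ to functions of $a_0$ by applying $\E^2[\,\cdot \cond a_{m-1}], \ldots, \E^2[\,\cdot \cond a_0]$ in turn. Assign to each configuration the number
\[
\E^1\bigl[\E^2[(L_{\pi_1} \otimes L_{\pi_2} \otimes L_{\pi_3})\phi_\sigma \cond S]\bigr].
\]
The alphabets are independent. For a move that appends $b$ after $a$, equation \eqref{eq:system} therefore says that $\phi_\sigma$ is obtained by applying $\E^2[\,\cdot \cond a]$ to the argument $b$ of $\phi_{\sigma'}$. Thus the number is constant on $\Omega$. It equals $\phi_{o_1}$ at the initial configuration and $\phi_{o_2}$ at an accepting one.

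(ii) Let $\mathcal{P}$ be the finite set of nonempty prefixes of the words that occur in $\Omega$, and let $\mathcal{P}_h$ be its part on stack $h$. For each symbol $a$ choose functions $e_\pi$ of the variable $a$, one for each $\pi \in \mathcal{P}$ that ends in $a$. On a large enough state space we can take them to be orthonormal with mean zero under the uniform distribution. Let $S$ be a sign, and let $p^i$ have the following density with respect to the uniform distribution:
\[
(1 + \eps_i S)\Biggl[\,\prod_{h=1}^3 \Bigl(1 + \eps \sum_{\pi,\,\pi b\, \in \mathcal{P}_h} e_\pi e_{\pi b}\Bigr) + \eps (S - \eps_i)\, e_{\bot_1}e_{\bot_2}e_{\bot_3}\Biggr].
\]
Averaging over $S$ leaves the product over $h$. Hence the distributions are admissible for small $\eps$ and have the same marginal on $M \setminus S$.

Suppose that a move appends $b$ after $a$. Because of the levels, $a$ never directly follows $b$ in a word of $\mathcal{P}$. The density of $(a,b)$ is thus $1 + \eps\sum e_\pi e_{\pi b}$, where the sum is over the words $\pi b \in \mathcal{P}$ with $\pi$ ending in $a$. For $\pi b \in \mathcal{P}$ it follows that
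\begin{equation} \label{eq:pop}
\E^i[e_{\pi b} \cond a] = \begin{cases} \eps\, e_\pi & \text{if } \pi \text{ ends in } a, \\ 0 & \text{otherwise.} \end{cases}
\end{equation}
For the states of the stack graph define
\[
\phi_\sigma = \sum_{(\sigma,\pi_1,\pi_2,\pi_3) \in \Omega}\ \prod_{h=1}^3 \eps^{1 - |\pi_h|}\, e_{\pi_h}.
\]
One end of an edge lies in $\Omega$ if and only if the other does, so \eqref{eq:pop} gives \eqref{eq:system} for every move. For accepting states $\phi_\sigma = 0$, and we put $\phi_{\sigma_\infty} = \phi_{o_2} = 0$. Since $\phi_{\sigma_0} = e_{\bot_1}e_{\bot_2}e_{\bot_3}$, the two remaining equations hold with $\phi_{\sigma_S} = \eps(S - \eps_2)$ and $\phi_{o_1} = \eps(\eps_1 - \eps_2) \neq 0$.

The solutions form a vector space that contains the constant solutions, so any two values can be prescribed. Exchanging $p^1$ and $p^2$ only exchanges $\eps_1$ and $\eps_2$.
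\end{proof}

Next we put \eqref{eq:system} into a symmetric form. Add a variable $H$ and let $M^+ = M \cup H$. Replace each pair $(\sigma,\sigma')$ in \eqref{eq:system} by a path $\sigma,t_1,t_2,t_3,\sigma'$ through new nodes with scopes
\[
M_{t_1} = M_{t_2} = M_\sigma \cup H, \qquad M_{t_3} = M_\sigma \cup M_{\sigma'} \cup H.
\]
For the pair $(o_1,\sigma_S)$, insert a further node $t_4$ with scope $\{S\}$ between $t_3$ and $\sigma_S$. Let the sides alternate along each path. The result is a bipartite graph, which we call the \emph{network}. Each of $o_1$ and $o_2$ lies on exactly one edge, and we number the edges $1,\ldots,n$ so that $o_l$ lies on edge $l$. For edge $j$ with ends $t,t'$, let $M(j) = M_t \cup M_{t'}$.

Given positive distributions $p^1,p^2$ on $M^+$, a \emph{network solution} is a family of functions $\Phi_t$ of $M^+$ such that
\begin{itemize}
\item[(N1)] $\E^{i(t)}[\Phi_t \cond M(j)] = \E^{i(t')}[\Phi_{t'} \cond M(j)]$ for every edge $j$ with ends $t,t'$;
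\item[(N2)] if $H \notin M_t$, then $\E^{i(t)}[\Phi_t \cond M]$ is a function of $M_t$.
\end{itemize}

\begin{lemma} \label{lem:network}
For every network solution, the functions $\phi_\sigma = \E^{i(\sigma)}[\Phi_\sigma \cond M]$ solve \eqref{eq:system}. Conversely, suppose that $H$ is independent of $M$ under $p^1$ and $p^2$. Then every solution of \eqref{eq:system} extends to a network solution in which $\Phi_t$ is a function of $M_t$ whenever $H \notin M_t$.
\end{lemma}
\begin{proof}
Consider one path. Let $i = i(\sigma)$, and write $t_4 = \sigma'$ if no fourth node was inserted. By (N2), and by (N1) for the last edge if $t_4 \neq \sigma'$, we have $\E^i[\Phi_{t_4} \cond M] = \phi_{\sigma'}$. The first two edges and the next two edges give
\begin{align*}
\E^i[\Phi_\sigma \cond M_\sigma,H] &= \E^i[\Phi_{t_2} \cond M_\sigma,H], \\
\E^i[\Phi_{t_2} \cond M_\sigma,M_{\sigma'},H] &= \E^i[\Phi_{t_4} \cond M_\sigma,M_{\sigma'},H].
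\end{align*}
Conditioning both lines on $M_\sigma$ yields \eqref{eq:system}.

For the converse, put $\Phi_\sigma = \Phi_{t_1} = \phi_\sigma$ and $\Phi_{t_2} = \Phi_{t_3} = \Phi_{t_4} = \phi_{\sigma'}$. Then (N1) for the edge between $t_1$ and $t_2$ is \eqref{eq:system}, and the other conditions are immediate.
\end{proof}

We can now define the query. Let $N$ be the set of nodes of the network other than $o_1$ and $o_2$, and let $N(j)$ be the set of ends of edge $j$ that lie in $N$.

\begin{definition}[The query of a machine] \label{def:query}
The vertices of $G$ are the members of $M^+$ and $N$, a \emph{gate} $Z_j$ and a \emph{tag} $T_j$ for each edge $j$, the vertices $F_1,F_2,C,D,X,Y$, and a set $W$. Let $O = N \cup \{F_1,F_2\}$. The directed edges are given by the following table, and vertices that are not listed have no parents.
\[
\begin{array}{ll@{\qquad}ll}
\text{vertex} & \text{parents} & \text{vertex} & \text{parents} \\ \hline
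S & C & X & D,F_1,F_2,Z_1,\ldots,Z_n \\
t \in N & C,\ M_t & w \in W & C,X \\
Z_j & C,\ T_j,\ N(j),\ M(j) & Y & W \\
F_l & Z_l & &
\end{array}
\]
Bidirected edges join
\begin{itemize}
\item any two symbols of one alphabet, $S$ to every symbol, and $H$ to all of $M$;
\item $Z_j$ to $Z_{j'}$ and to $T_{j'}$ whenever $j \neq j'$, and $Z_l$ to $F_l$ for $l = 1,2$;
\item $C$ to $S$, $D$, $X$, every tag and all of $N$;
\item $W$ to each vertex of $\Lambda = O \cup \{H,D,Z_1,\ldots,Z_n\}$.
\end{itemize}
In version {\rm(i)}, $W$ is a single vertex. In version {\rm(ii)}, $W$ is a bidirected path with $|\Lambda|$ vertices, ordered along the path, and the edges between $W$ and $\Lambda$ form a perfect matching. The order ends with $W$ and $Y$. The only intervention--outcome pair is $(Z,W)$, where $Z = \{C,Z_1,\ldots,Z_n\}$.
\end{definition}

The graph is acyclic, the pair meets Definition~\ref{def:so}, and the two versions have properties (i) and (ii) of Theorem~\ref{thm:machine}. The arguments below apply to both versions.

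Let $V_0 = V \setminus (W \cup Y)$. If $C \notin Z'$, the conditioning set in Definition~\ref{def:so} contains $C$, $D$ and $X$. If $C \in Z'$ and $J = \{j : Z_j \notin Z'\}$, the conditioning set is
\[
A(J) = \{X,D,F_1,F_2\} \cup \bigcup_{j \in J} \bigl(\{Z_j,T_j\} \cup N(j) \cup M(j)\bigr).
\]
Each set $A(\{j\})$ will enforce (N1) for one edge. The tags will ensure that larger sets $J$ add no constraints. The ancestors of $Y$ in $G[V \setminus X]$ are $C$, $W$ and $Y$, and so
\begin{equation} \label{eq:effect}
P(y \cond \doo(x)) = \sum_{c,w} P(c)\,Q[W]\,P(y \cond w).
\end{equation}
Put $O_t = \{t,F_{i(t)}\}$ for $t \in N$, and $O_{o_1} = O_{o_2} = \emptyset$. For edge $j$ with ends $t,t'$, let $O(j) = O_t \cup O_{t'}$. This union is disjoint.

\begin{lemma} \label{lem:accept}
If $\mathcal{M}$ accepts, the query is identifiable.
\end{lemma}
\begin{proof}
Take two models that agree on $\mathcal{I}$, and let $R^i[A] = Q^i[A \cup W]/Q^i[A]$ for $A \subseteq V_0$. By (Q2), $R^i[A] = R^i[A^W]$. By (Q3), if $u \in A$ is a sink of $A \cup W$, then $R^i[A \setminus u]$ is the conditional expectation of $R^i[A]$ given $A \setminus u$ under $Q^i[A]$. We first show that
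\begin{equation} \label{eq:edge}
R^1[O(j) \cup M(j)] = R^2[O(j) \cup M(j)] \quad \text{for every edge } j.
\end{equation}
Let $\Delta' = \{Z_j,F_j\}$ if $j \leq 2$ and $\Delta' = \{Z_j\}$ otherwise, and let $\Delta = \Delta' \cup \{D,T_j\}$. The models agree on $R^i[A(\{j\})]$. The only spouse of $X$ is $C$, so we may drop $X$ from this set, which leaves $\Delta \cup O(j) \cup M(j)$. The set $\Delta$ has no child in $O(j) \cup M(j) \cup W$ and no spouse in $O(j) \cup M(j)$. Hence
\[
R^i[O(j) \cup M(j)] = \sum_\Delta Q^i[\Delta]\,R^i[A(\{j\})].
\]
Here $Q^i[\Delta] = P(d)P(t_j)Q^i[\Delta']$. The set $\Delta'$ is a c-component of $\An(\Delta')$, so $P(v)$ determines $Q^i[\Delta']$. This proves \eqref{eq:edge}.

Fix values of $W,X,C,Z_1,Z_2$ and let $p^i = Q^i[M^+]$. There are no directed edges within $M^+$, so the marginal of $p^i$ on $B \subseteq M^+$ is $Q^i[B]$. By (Q2) the marginal on $M$ is admissible, and $Q^i[L \cup B] = Q^i[B]\prod_{u \in L}Q^i[u]$ for $L \subseteq O$. All members of $L \cup B$ that lie in $L$ or are not parents of $L$ are sinks of $L \cup B \cup W$.

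For a node $t$ on side $i$ and $M_t \subseteq B \subseteq M^+$, we mix the two models and define
\[
\Phi_t(B) = \sum_{O_t} Q^{3-i}[O_t]\,R^i[O_t \cup B], \qquad \Phi_t = \Phi_t(M^+).
\]
Removing the sinks $M^+ \setminus B$ shows that $\Phi_t(B) = \E^i[\Phi_t \cond B]$.

Let edge $j$ join $t$ on side $1$ to $t'$ on side $2$. Multiply \eqref{eq:edge} by $Q^2[O_t]\,Q^1[O_{t'}]$ and sum over $O(j)$. On the left, summing over $O_{t'}$ first gives $\Phi_t(M(j))$. On the right, summing over $O_t$ first gives $\Phi_{t'}(M(j))$. This is (N1).

No bidirected edge joins $M$ to $O_t \cup W$, so $R^i[O_t \cup M] = R^i[O_t]$. If $H \notin M_t$, it follows from (Q1) that $\Phi_t(M)$ is a function of $M_t$. This is (N2).

Lemma~\ref{lem:network} now gives a solution of \eqref{eq:system} with $\phi_{o_i} = R^i[\emptyset] = Q^i[W]$. By Lemma~\ref{lem:system}(i), $Q^1[W] = Q^2[W]$. The fixed values were arbitrary, and the claim follows from \eqref{eq:effect}.
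\end{proof}

\begin{lemma} \label{lem:reject}
If $\mathcal{M}$ rejects, the query is not identifiable.
\end{lemma}
\begin{proof}
Take $p^1,p^2$ from Lemma~\ref{lem:system}(ii), let $H$ be an independent uniform sign, and fix numbers $\lambda_1 \neq \lambda_2$. Lemma~\ref{lem:network} gives a network solution $\Phi$ with $\Phi_{o_i} = \lambda_i$. It also gives a network solution $\widetilde\Phi$ for the exchanged distributions with $\widetilde\Phi_{o_i} = \lambda_{3-i}$. Let $\Phi^i_t$ be $\Phi_t$ if $i(t) = i$ and $\widetilde\Phi_t$ otherwise. Then $\Phi^i_{o_1} = \Phi^i_{o_2} = \lambda_i$, and
\begin{equation} \label{eq:both}
\E^1[\Phi^1_t \cond M(j)] = \E^2[\Phi^2_{t'} \cond M(j)]
\end{equation}
for the ends $t,t'$ of each edge $j$, taken in either order.

\textbf{The systems on $V_0$.} For each set $J$ of at least two edges, let $\Gamma_J = \{Z_j,T_j : j \in J\}$. This set is connected. Give each of its vertices a separate sign coordinate for $J$, and let $\chi_J$ be the product of these coordinates. The vertices of $O$ and the vertices $C,D,X$ are signs.

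For $A \subseteq V_0$, obtain $A^\circ$ from $A$ by deleting $N \cup S$ if $C \in A$, and by deleting $F_l$ if $Z_l \in A$. Let $O_A = A^\circ \cap O$ and $B_A = A^\circ \cap M^+$. Let $\mathcal{J}_A$ be the family of sets $J$ with $|J| \geq 2$ and $\Gamma_J \subseteq A$ if $C \notin A$, and let it be empty if $C \in A$. Each deleted vertex is both a spouse and a child of the vertex that causes its deletion, and each $\Gamma_J$ contains a spouse and a child of $C$. This has two consequences.
\begin{itemize}
\item[(a)] $A^\circ$ and $\mathcal{J}_A$ can be computed separately in each c-component of $A$.
\item[(b)] If $u$ is a sink of $A$, then $(A \setminus u)^\circ = A^\circ \setminus u$ and $\mathcal{J}_{A \setminus u} = \{J \in \mathcal{J}_A : u \notin \Gamma_J\}$.
\end{itemize}
Let $\bar p^{\,i}(B)$ be the density of the marginal of $p^i$ on $B$ with respect to the uniform distribution, and define
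\[
q^i[A] = \bar p^{\,i}(B_A) \prod_{u \in O_A}(1 + \eps_i u) \prod_{J \in \mathcal{J}_A}(1 + \eps_i\chi_J).
\]
A subset of $M^+$ that contains $S$ or $H$ is connected. For any other subset, $\bar p^{\,i}$ factorizes over the alphabets. Thus (a) gives (Q2), and (b) gives (Q3).

\textbf{The functions $k^i$.} For $L \subseteq O$ and $B \subseteq M^+$ we define functions $f^i(L,B)$. For $t \in N$ let
\[
f^i(O_t,B) = \begin{cases}
\Phi^i_t & \text{if } H \notin M_t, \\
\E^i[\Phi^i_t \cond B] & \text{if } H \in M_t \subseteq B, \\
0 & \text{otherwise.}
\end{cases}
\]
Let $f^i(L,B) = \lambda_i$ if $L = \emptyset$ or $L = N(j)$ with $j > 2$. Let $f^i(L,B) = \lambda_{3-i}$ if $L = \{F_1,F_2\}$ or $L = O(j)$ with $j > 2$. In all other cases let $f^i(L,B) = 0$.

The functions $\omega^i(u) = (1 + u/\eps_i)/2$ of a sign $u$ have mean $1$ under the density $1 + \eps_i u$ and mean $0$ under $1 + \eps_{3-i}u$. Put
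\[
k_0^i[A] = \sum_{L \subseteq O_A} f^i(L,B_A) \prod_{u \in L}\omega^{3-i}(u) \prod_{u \in O_A \setminus L}\omega^i(u).
\]
Let $k^i[A] = 0$ if $\{C,D,X\} \subseteq A$, and otherwise let
\begin{equation} \label{eq:k}
k^i[A] = k_0^i[A] + \sum_{J \in \mathcal{J}_A}(\chi_J - \eps_i)\,\beta_J^i[A].
\end{equation}
Here $\beta^i_J[A]$ is obtained from a function $\beta_J$ by averaging over each $F_l \notin O_A$ with density $1 + \eps_iF_l$.

The functions $\beta_J$ are defined by induction on $|J|$. Compute $k^2[A(J)] - k^1[A(J)]$ with the terms for $J$ itself omitted, and divide by $\eps_2 - \eps_1$. By induction, $\beta_J$ depends only on $\Pa(\Gamma_J)$ and on those $F_l$ that lie in $O_{A(J)}$. It does not involve the coordinates in $\chi_J$. In particular $\beta^i_J[A(J)] = \beta_J$, and therefore
\begin{equation} \label{eq:large}
k^1[A(J)] = k^2[A(J)] \quad \text{whenever } |J| \geq 2.
\end{equation}

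\textbf{Condition (R1).} The arguments of $k^i[A]$ lie in $\Pa(A)$. The function depends on the set $A$ only through $O_A$, through $\mathcal{J}_A$, through whether $\{C,D,X\} \subseteq A$, and, when $H \in A$, through $B_A$. Each vertex of $O$, each $\Gamma_J$, the set $\{C,D,X\}$, and each subset of $M^+$ containing $H$ is connected and has a spouse in $W$. By (a), these data are the same for $A$ and for $A^W$.

\textbf{Condition (R2).} Let $u \in A$ be a sink of $A \cup W$. If $\{C,D,X\} \subseteq A$, then $u$ is none of these three vertices and both sides of (R2) vanish. Otherwise we use (b) and take the conditional expectation over $u$ of each term in \eqref{eq:k}.

Consider $k_0^i[A]$. If $u \in O_A$, the terms with $u \in L$ vanish and the others lose the factor $\omega^i(u)$. If $u \in B_A$, then $u \notin M_t$ for all $t \in A \cap N$, because $u$ is a sink. The tower property then turns $f^i(L,B_A)$ into $f^i(L,B_A \setminus u)$. Any other sink does not occur in $k^i_0[A]$. In each case the result is $k_0^i[A \setminus u]$.

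Consider the term for $J$. If $u \in \Gamma_J$, the term vanishes, because $(1 + \eps_i\chi_J)(\chi_J - \eps_i)$ averages to zero over the coordinate of $u$ in $\chi_J$. If $u = F_l \in O_A$, we obtain the term for $A \setminus u$ by the definition of $\beta^i_J$. Any other sink lies outside $\Pa(\Gamma_J)$ and leaves the term unchanged.

\textbf{Agreement on $\mathcal{I}$.} Apply Lemma~\ref{lem:adjoin} in $G[V \setminus Y]$. The state spaces do not depend on $\eps$. Choosing $\eps$ small and then $\eta > 0$ small, we obtain two models from Lemma~\ref{lem:real}. In both, let $Y$ be a sign that equals $\chi_W$ with probability $3/4$.

We have $k^i[V_0] = 0$ and $q^i[V_0] = \bar p^{\,i}(M^+ \setminus S)$, so the models agree on $P(v)$. They agree on an experimental distribution if $k^1[A] = k^2[A]$ for its conditioning set $A$. This holds when $C \notin Z'$, since both functions vanish, and by \eqref{eq:large} when $A = A(J)$ with $|J| \geq 2$. For $|J| \leq 1$ we have $k^i[A] = k^i_0[A]$, and it suffices that
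\[
f^1(L,B_A) = f^2(O_A \setminus L,B_A) \quad \text{for all } L \subseteq O_A.
\]
If $J = \emptyset$, then $O_A = \{F_1,F_2\}$ and this holds by definition. If $J = \{j\}$ and edge $j$ has ends $t,t'$, then $O_A = O(j)$ and $B_A = M(j)$. For $L = O_t$ or $L = O_{t'}$ the identity is \eqref{eq:both}. When $j > 2$, it holds by definition for the four sets $\emptyset$, $N(j)$, $\{F_1,F_2\}$ and $O(j)$. For every other $L$ both sides are zero.

Finally, $k^i[\emptyset] = \lambda_i$. By \eqref{eq:effect}, the mean of $Y$ under $\doo(x)$ is $\eta\lambda_i/2$ in model $i$, so the effects differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
The query of Definition~\ref{def:query} is computed from the stack graph of Lemma~\ref{lem:stack} without running $\mathcal{M}$. Lemmas~\ref{lem:accept} and \ref{lem:reject} give the two implications.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
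If all graphs in $\mathcal{C}$ are complete, Theorem~\ref{thm:complete} applies. Otherwise $\mathcal{C}$ contains the edgeless graphs with at most two vertices, so it admits all queries with one pair and property (ii). It remains to prove $\Pi^0_1$-completeness for the queries with one pair and property (i), and for those with one pair and property (ii).

Non-identifiability is recursively enumerable. We can list all finite state spaces and all pairs of sets of structural functions on them. For each entry, the existence of distributions of the unobserved variables that yield a counterexample is a first-order statement about the reals, which is decidable \cite{tarski}.

Let $\mathcal{H}$ be the halting set. By the recursion theorem \cite{rogers}, from an integer $m$ we can compute a machine $\mathcal{M}_m$ that runs two searches in parallel. It rejects if it finds that $m \in \mathcal{H}$, and it accepts if it finds a counterexample for the query of $\mathcal{M}_m$ itself. Acceptance would contradict Theorem~\ref{thm:machine}. If $m \in \mathcal{H}$, the machine therefore rejects and its query is not identifiable. If $m \notin \mathcal{H}$, the second search runs forever and the query is identifiable.
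\end{proof}

\begin{corollary} \label{cor:limits}
The following statements hold already for queries with one intervention--outcome pair and one surrogate outcome.
\begin{itemize}
\item[\rm(a)] No sound proof system with mechanically checkable proofs establishes identifiability for all identifiable queries. In particular, do-calculus is incomplete, and so is every effective sound extension of it.
\item[\rm(b)] There is no computable transformation into transportability queries under which identifiability is equivalent to transportability.
\item[\rm(c)] No computable function of the query bounds the sizes of the state spaces needed for a counterexample.
\end{itemize}
\end{corollary}
\begin{proof}
If any of the statements failed, identifiability would be decidable. For (a), search for a proof and for a counterexample in parallel. For (b), use the decision procedure for transportability \cite{mz}. For (c), the search for a counterexample becomes finite.
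\end{proof}

\section{Discussion}

Corollary~\ref{cor:limits} shows that the incompleteness of TRSO cannot be repaired by a better query transformation. It also shows that the failure of an exhaustive do-calculus search does not in general establish non-identifiability for surrogate outcomes. For simplicial queries it does, by Theorem~\ref{thm:complete}.

The queries of Definition~\ref{def:query} are favorable in several respects. The full observational distribution is known, the experiment conditions on all ancestors of its outcome, and $Y$ is an unconfounded child of the surrogate alone. What is missing is the distribution of these ancestors within the experiment. If it were reported, the inputs would be ancestral marginals as in \cite{ls}, and the intervention on all of $Z$ would identify the effect directly. The results do not depend on unfaithful counterexamples. Without missing data, a non-identifiable query remains non-identifiable among faithful models \cite[Theorem 10]{karvanen}.

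Several questions remain. The closure may be large, and we make no claim about the running time of the criterion. Both constructions use the freedom to enlarge state spaces, so the results do not cover variables with prescribed numbers of values. The set $Z$ in Theorem~\ref{thm:machine} grows with the machine, and we do not know whether the problem is decidable when the total number of manipulated variables is bounded.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
For a nonempty connected set $T$, let $\mathcal{G}_T$ be the space of functions of $\Pa(T)$ that average to zero over each sink of $T$. For a family $g$ of functions $g_T \in \mathcal{G}_T$, define
\begin{equation} \label{eq:expansion}
q_g[A] = \sum_{\{T_1,\ldots,T_m\}} g_{T_1} \cdots g_{T_m}.
\end{equation}
The sum is over all families of pairwise disjoint nonempty connected subsets of $A$, and the empty family contributes $1$. The functions $q_g$ satisfy (Q2), because a connected subset of $A$ lies within one c-component. They also satisfy (Q3). A sink $u$ of $A$ occurs only in a factor $g_T$ with $u \in T$, and this factor averages to zero over $u$.

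Every factor system $q$ has this form. Define $g_T$ by induction on $|T|$ so that $q_g[T] = q[T]$. For a sink $u$ of $T$, the terms of $q_g[T]$ other than $g_T$ average to $q_g[T \setminus u]$. This equals $q[T \setminus u]$ by induction and (Q2), so $\avg_u g_T = 0$ and $g_T \in \mathcal{G}_T$. The family $g$ depends polynomially on $q$ and vanishes at the uniform system. It remains to realize $q_g$ for all small $g$.

The space $\mathcal{G}_T$ is a tensor product. It has a basis of products $\prod_{u \in \Pa(T)}\gamma_u$, where $\gamma_u$ is a function of $u$ that has average zero when $u$ is a sink of $T$. Each such product can be written as $\prod_{u \in T}h_u$, where $h_u$ is a function of $\Pa(u)$ with $\avg_u h_u = 0$. To see this, distribute the factors as follows.
\begin{itemize}
\item If $u$ is a sink of $T$, put $\gamma_u$ into $h_u$.
\item If $u \notin T$, put $\gamma_u$ into $h_t$ for one child $t \in T$ of $u$.
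\item For any other $u$, choose a nowhere vanishing function $\zeta_u$ of $u$ with average zero. Put $\zeta_u$ into $h_u$, and put $\gamma_u/\zeta_u$ into $h_t$ for one child $t \in T$ of $u$.
\end{itemize}

Index the basis elements of all the spaces by $b$. Let $T_b$ and $h_{b,u}$ be the corresponding sets and functions, and let $\theta_b$ be the coefficients of $g$. Write $\theta_b = \prod_{u \in T_b}\theta_{b,u}$ with factors of equal absolute value. For each $b$ choose a spanning tree of bidirected edges in $T_b$, and include a new independent uniform sign in the unobserved variable of each edge of the tree. Let $\xi_{b,u}$ be the product of these signs over the tree edges at $u$.

Given its parents and the signs on its edges, let each vertex $u$ have the density
\[
1 + \sum_{b:\,u \in T_b}\theta_{b,u}\,\xi_{b,u}\,h_{b,u}
\]
with respect to the uniform distribution. For small $g$ this is a positive conditional distribution, and it can be generated by a finite unobserved variable private to $u$.

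In this model, $q[A]$ is the expectation over the signs of the product of these densities for $u \in A$. In the expanded product, each vertex selects at most one index $b$. If the vertices that select $b$ form a nonempty proper subset of $T_b$, some edge of the tree has exactly one end among them. Its sign occurs once, and the term has expectation zero. In all remaining terms the signs cancel, and these terms sum to \eqref{eq:expansion}.
\end{proof}

\end{document}
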